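# Low rank quadratic programming over a box: local minimizers in expected time $n^{m/2}\,\mathrm{poly}(L)$, and matching lower bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We study indefinite quadratic programs over a bounded box with $n$ variables, Hessian rank at most $m$, and input length $L$. We show that (i) a randomized algorithm finds an exact local minimizer, which is also optimal along every coordinate, in expected time $n^{m/2}L^{O(1)}$, without any nondegeneracy assumption; (ii) under the strong exponential time hypothesis (SETH) for randomized algorithms, the exponent $m/2$ cannot be replaced by $(1-\varepsilon)m/2$; and (iii) under the same hypothesis, the exponent $m$ of global minimization by enumeration cannot be replaced by $(1-\varepsilon)m$. The instances in (ii) and (iii) have rank growing like $\log\log n$.

**Keywords** Bound constrained indefinite quadratic programming · Low rank Hessian · Local minimizer · Zonotope · Strong exponential time hypothesis

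## 1 Introduction

The subject of this paper is the bound constrained quadratic program

$$
\begin{array}{l}\min\ f(x):=c^Tx+\frac12(Ax-b)^TD(Ax-b)\\ \text{s.t.}\ \ x\in[0,1]^n\end{array}\tag{1}
$$

with rational data, where $A$ is an $m\times n$ matrix and $D$ is diagonal with entries of either sign. Up to an additive constant, every rational quadratic program over a bounded box whose Hessian has rank $m$ can be brought into this form. We write $L\ge n$ for the binary length of the input.

A feasible point is a **local minimizer** if no feasible point in some neighborhood of it has a smaller function value. It is a **coordinatewise minimizer** if no feasible change of a single variable, however large, decreases $f$.

The form (1) is the one chosen by Huyer and Neumaier [8] for their local solver MINQ8. For $n>m$, MINQ8 moves within the set where $Ax$ is constant in order to leave at most $m$ variables to its subspace step. It is shown in [8] that a point left unchanged by MINQ8 is a Kuhn–Tucker point, and that for special parameter values the method is finite on strictly convex problems. Such solvers are used because a local minimizer is expected to be much cheaper than a global one. We ask how much cheaper it is in the worst case, as a function of $m$.

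Without a restriction on the rank, testing local optimality is NP-hard (Murty and Kabadi [13]), and so is finding a local minimizer over a polytope (Ahmadi and Zhang [1]). Finding a Kuhn–Tucker point over a box is CLS-complete (Fearnley et al. [5]). The last two results persist for boxes and Hessians with two negative eigenvalues [18].

For fixed $m$, on the other hand, a global minimizer can be found in polynomial time by going through the faces of a zonotope, whose number is of order $n^m$; see Allemand et al. [3] for a concave case and Hladík et al. [7] for the general case. For the related problems of maximizing a norm over a polytope or a zonotope in $\mathbb R^m$, Knauer et al. [11] and Froese et al. [6] proved parameterized hardness. Results of this kind concern global optimization and do not determine the constant in the exponent. We know of no earlier method for local minimization with an exponent $\alpha m$, $\alpha<1$, and of no lower bound with a sharp constant for either problem.

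We determine both constants, conditionally on SETH for randomized algorithms and for ranks that may grow slowly with $n$. In the following table, factors $L^{O(1)}$ are omitted and $\varepsilon>0$ is arbitrary.

| Task | Achievable | Impossible under SETH, even for $m\le(\log\log n)^2$ |
|---|---|---|
| Local minimizer | $n^{m/2}$ in expectation (Theorem 1) | $n^{(1-\varepsilon)m/2}$ (Theorem 2) |
| Global minimizer | $n^m$ (enumeration) | $n^{(1-\varepsilon)m}$ (Theorem 2) |

In this sense local minimization costs the square root of global minimization.

Several ingredients come from earlier work. The algorithm combines the tiling of a zonotope by parallelepipeds (Shephard [15]), the idea of Aldous [2] to start a descent at the best point of a random sample, and the upper bound theorem of McMullen [12]. In the lower bounds, Boolean data are packed by Chinese remaindering and the resulting integer is guessed, as in Williams [16] and Chen [4]. The rank is kept low by a telescoping sum of squares along an iterated zigzag map, related to Yarotsky's approximation of $t^2$ [17]. The passage from copositivity to finding a local minimizer follows [1].

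Section 2 describes the algorithm, first its parts and then as a whole. Its correctness and running time are established in Sect. 3. In Sect. 4 we encode certain piecewise linear systems as programs of very low rank, and in Sect. 5 we use these to prove the lower bounds.

## 2 The algorithm

The **fibre** of a feasible point $x$ is the set $\{x'\in[0,1]^n\mid Ax'=Ax\}$. On a fibre, (1) is a linear program; this is the observation behind the `reductionstep` of MINQ8. If these linear programs are solved exactly and ties are broken consistently, their solutions fill out at most $\binom nm$ faces of the box, each of dimension $m$. We call these faces tiles.

The algorithm samples about $\binom nm^{1/2}$ tiles and then descends from tile to tile. To certify local optimality it inspects all tiles through the current point. It turns out that there are only $O(n^{m/2})$ of these, however degenerate the point is.

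**Notation.** We write $a_i$ for the $i$th column of $A$, $A_B$ for the submatrix with the columns in $B$, and $G_{I,I}$ for a principal submatrix of $G$. A variable is **free** if it lies strictly between its bounds. Logarithms are to base 2.

The fibres depend only on the row space of $A$, and the case $A=0$ is trivial. In Sects. 2 and 3 we therefore define fibres and tiles from a maximal independent set of rows, and assume that $A$ has full row rank $m$, with $1\le m\le n$. A **basis** is a set $B$ of $m$ indices such that $A_B$ is nonsingular.

### 2.1 Tiles

Put $\tilde c_i:=c_i+\omega^i$ for a small $\omega>0$. For a basis $B$ and $i\notin B$ define

$$
y_B:=A_B^{-T}\tilde c_B,\qquad \tilde r_i(B):=\tilde c_i-a_i^Ty_B,\qquad r_i(B):=c_i-a_i^TA_B^{-T}c_B .
$$

As a polynomial in $\omega$, $\tilde r_i(B)$ has constant term $r_i(B)$ and coefficient 1 at $\omega^i$. By Cramer's rule, all its coefficients have length $L^{O(1)}$. We can therefore fix one number $\omega$ of length $L^{O(1)}$ at which each of these polynomials has the sign of its lowest nonzero coefficient. Then

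$$
\tilde r_i(B)\neq0,\qquad r_i(B)\,\tilde r_i(B)\ge0\qquad\text{for all bases }B\text{ and all }i\notin B.\tag{2}
$$

The **tile** of $B$ is

$$
T_B:=\{x\in[0,1]^n\mid \text{for } i\notin B:\ x_i=0\text{ if }\tilde r_i(B)>0,\ \ x_i=1\text{ if }\tilde r_i(B)<0\},
$$

and the **value** of $B$ is $v(B):=\min\{f(x)\mid x\in T_B\}$. The perturbation only selects the tiles; $f$ itself is never perturbed.

The **star** of a feasible point $x$ is $\mathcal B(x):=\{B\mid x\in T_B\}$. Let $Y(x)$ be the polyhedron of all $y\in\mathbb R^m$ with

$$
\tilde c_i-a_i^Ty\ \begin{cases}\ge0&\text{if }x_i=0,\\ =0&\text{if }0<x_i<1,\\ \le0&\text{if }x_i=1.\end{cases}
$$

Since $A$ has rank $m$, $Y(x)$ contains no line.

**Lemma 1** *(i) The map $B\mapsto y_B$ is a bijection from $\mathcal B(x)$ onto the set of vertices of $Y(x)$.*

*(ii) Every fibre contains exactly one point that belongs to a tile. This point minimizes both $\tilde c^Tx$ and $f$ over the fibre.*

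*Proof* (i) A vertex of $Y(x)$ satisfies $m$ independent constraints with equality, so it equals $y_B$ for some basis $B$. By (2), $\tilde c_i-a_i^Ty_B$ vanishes exactly for $i\in B$. Hence $y_B$ determines $B$, and $y_B\in Y(x)$ is equivalent to $x\in T_B$. In that case $y_B$ is a vertex.

(ii) Let $x$ minimize $\tilde c^Tx$ over the fibre. By linear programming duality, $Y(x)$ is nonempty. It therefore has a vertex, and $x$ lies in a tile by (i).

Conversely, let $x\in T_B$ and let $x'$ be in the fibre of $x$. Then

$$
\tilde c^T(x'-x)=\sum_{i\notin B}\tilde r_i(B)(x_i'-x_i),\qquad f(x')-f(x)=\sum_{i\notin B}r_i(B)(x_i'-x_i).
$$

By (2) and the definition of $T_B$, all terms in both sums are nonnegative. The first sum vanishes only if $x'$ and $x$ agree outside $B$, and then $Ax'=Ax$ gives $x'=x$. Thus $x$ is the unique minimizer of $\tilde c^Tx$ over its fibre, and it also minimizes $f$ there. □

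### 2.2 `tilemin`

The subprogram `tilemin`$(B)$ returns $v(B)$ and a point of $T_B$ where this value is attained. It rests on the following standard fact.

**Lemma 2** *A quadratic function with Hessian $G$ has a global minimizer over a bounded box whose set $I$ of free variables is empty or has $G_{I,I}$ nonsingular.*

*Proof* Take a global minimizer with the fewest free variables. Its gradient vanishes on $I$. If $G_{I,I}p=0$ with $p\neq0$, the function is constant along $p$, and we can move until another variable reaches a bound. This contradicts the choice of the minimizer. □

Accordingly, `tilemin` tries the $3^m$ ways of declaring each variable in $B$ to be 0, 1 or free. Whenever the stationarity equations for the free variables are nonsingular, it solves them, and it keeps the best feasible point found, vertices included. This takes time $3^mL^{O(1)}$, and the result has length $L^{O(1)}$.

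By Lemma 1(ii), $\min_Bv(B)$ is the global minimum of (1). Since $3^m\binom nm=O(n^m)$, applying `tilemin` to all bases gives the bound $n^mL^{O(1)}$ for global minimization.

### 2.3 `coordstep`

Given a feasible point $x$, `coordstep` minimizes $f$ exactly along each of the $n$ feasible coordinate segments through $x$. If none contains a better point, it reports failure.

Otherwise it takes a better point $x'$, computes the minimizer $x''$ of $\tilde c^Tx$ over the fibre of $x'$, and computes a vertex $y_{B'}$ of $Y(x'')$. It returns $B'$. By Lemma 1,

$$
v(B')\le f(x'')\le f(x')<f(x).
$$

All of this takes polynomial time.

### 2.4 `starsearch`

Call two bases **adjacent** if they have $m-1$ indices in common. Given $B$ and a minimizer $x$ of $f$ over $T_B$, `starsearch` performs a breadth-first search of $\mathcal B(x)$ from $B$. It finds the neighbors of a basis by testing all exchanges of one index, and it applies `tilemin` to each basis that it visits.

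The search stops at the first basis $B'$ with $v(B')<v(B)$ and returns it. If there is none, it reports failure.

### 2.5 The complete algorithm

> **Input:** the data of (1)
> $N=\binom nm$, $s=\lceil\sqrt N\,\rceil$
> Find one basis by Gaussian elimination
> Draw $s$ subsets of $\{1,\dots,n\}$ of size $m$, independently and uniformly
> Let $B$ be a basis of smallest value among these $s+1$ sets
> **loop**
> &emsp; $x=$ the point returned by `tilemin`$(B)$
> &emsp; **if** `coordstep`$(x)$ returns a basis $B'$ **then** $B=B'$
> &emsp; **else if** `starsearch`$(B,x)$ returns a basis $B'$ **then** $B=B'$
> &emsp; **else** stop
> **end**
> **Output:** $x$

**Algorithm 1:** Local minimization by sampling and descent on tiles

## 3 Termination and running time

We first show that `starsearch` reaches the whole star and that the star is small. Then we show that its failure certifies local optimality.

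**Lemma 3** *A nonempty star is connected under adjacency and has at most $2\binom n{\lfloor m/2\rfloor}$ elements.*

*Proof* The vertices and bounded edges of a polyhedron without lines form a connected graph. The two ends of an edge of $Y(x)$ share $m-1$ independent tight constraints. Since the constraints tight at $y_B$ are exactly those in $B$, the corresponding bases are adjacent. Connectedness now follows from Lemma 1(i).

Let $d\le m$ be the dimension of $Y(x)$; the case $d=0$ is trivial. One further inequality cuts $Y(x)$ down to a polytope of dimension $d$ that has at most $n+1$ facets and retains all vertices of $Y(x)$. By the upper bound theorem [12], such a polytope has at most

$$
\binom{n+1-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}\le2\binom n{\lfloor m/2\rfloor}
$$

vertices. □

**Lemma 4** *If $x$ lies in a tile and $v(B)\ge f(x)$ for all $B\in\mathcal B(x)$, then $x$ is a local minimizer of (1).*

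*Proof* By Lemma 1(ii), $Ax\in AT_B$ holds only if $x\in T_B$. So the finitely many compact sets $AT_B$ with $B\notin\mathcal B(x)$ have positive distance from $Ax$.

Let $x'$ be feasible and sufficiently close to $x$. The point $x''$ that Lemma 1(ii) provides in the fibre of $x'$ must then lie in a tile $T_B$ with $B\in\mathcal B(x)$. Hence $f(x')\ge f(x'')\ge v(B)\ge f(x)$. □

**Theorem 1** *For every instance of (1), Algorithm 1 stops and returns a rational point that is both a local minimizer and a coordinatewise minimizer. Its expected running time is $n^{m/2}L^{O(1)}$, where the implied constants do not depend on $m$.*

*Proof* Every pass through the loop except the last strictly decreases $v(B)$, so the algorithm stops. In the last pass `coordstep` fails, so $x$ is a coordinatewise minimizer. Since `starsearch` fails too, $x$ is a local minimizer by Lemmas 3 and 4.

Let $v_0$ be the value of the basis with which the loop is entered, and let $W$ be the number of bases of value less than $v_0$. Sort the bases by increasing value. The $j$th basis can be counted in $W$ only if none of the first $j$ was drawn. Therefore

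$$
\mathbb E\,W\le\sum_{j=1}^N\Big(1-\frac jN\Big)^s\le\frac N{s+1}\le\sqrt N .
$$

There are at most $W+1$ passes. In the first pass, `starsearch` visits at most $2\binom n{\lfloor m/2\rfloor}$ bases by Lemma 3.

Now consider a later pass, with current basis $B$ and current point $x$. Every basis visited has a tile containing $x$, and hence has value at most $f(x)=v(B)$. All visited bases, except possibly the last, thus have value exactly $v(B)$. The later passes have distinct values $v(B)$, all below $v_0$. Together they therefore make at most $2W$ visits.

Each sample, pass and visit costs $3^mL^{O(1)}$. The expected running time is consequently at most

$$
3^m\left(\binom nm^{1/2}+\binom n{\lfloor m/2\rfloor}\right)L^{O(1)}\le\left(\frac{3^m}{\sqrt{m!}}+\frac{3^m}{\lfloor m/2\rfloor!}\right)n^{m/2}L^{O(1)},
$$

and the expression in the last parentheses is bounded. □

## 4 Encoding piecewise linear systems with few rows

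For sharp lower bounds, each row of $A$ must carry almost $\log n$ bits of a Boolean assignment in the global problem, and each pair of rows must do so in the local problem. This section provides the construction.

A **link** of length $M$ is a vector $x\in[0,1]^M$. It is **ordered** if it has the form $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. Put

$$
\sigma(x):=\sum_ix_i,\qquad\zeta(x):=\sum_i(-1)^{i-1}x_i,\qquad\ell(x):=\sum_i\lfloor i/2\rfloor x_i .
$$

The ordered links form a polygonal path parametrized by $\sigma\in[0,M]$, along which $\zeta$ zigzags between 0 and 1. The function

$$
S(x):=4\sum_{i<l,\ l-i\text{ odd}}(1-x_i)x_l=4\ell(x)+\zeta(x)^2-\sigma(x)^2\tag{3}
$$

is nonnegative on $[0,1]^M$ and vanishes exactly on the ordered links. To verify (3), note that each $l$ has $\lfloor l/2\rfloor$ admissible partners $i$. Moreover, the products $x_ix_l$ add up to the sum of the odd-indexed entries times the sum of the even-indexed entries, which is $(\sigma^2-\zeta^2)/4$.

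A **cascade** of height $r$ is a sequence $x^1,\dots,x^r$ of ordered links satisfying

$$
\sigma(x^{j+1})=M\zeta(x^j),\qquad j=1,\dots,r-1.\tag{4}
$$

A **cascade system** of type $(q,r,M,e)$ asks for $q$ cascades of height $r$, with links of length $M$, whose entries satisfy $e$ further affine equations with integer coefficients.

**Proposition 1** *Let a cascade system of type $(q,r,M,e)$ be given, with the coefficients and constant terms of the further equations bounded in absolute value by $U\ge2$. Put $\mu:=4qr+e$. One can construct in polynomial time the following two instances of (1), whose data are integers with $O(\mu^2\log(\mu UM^r))$ bits.*

*(a) An instance with $n=qrM$ and $m=q(r+1)+e$ whose minimum is positive if and only if the system is unsolvable.*

*(b) An instance with $n=qr(M+1)$ and $m=q(2r+1)+e+2$ with the following property. If the system is unsolvable, the origin is the only local minimizer. If it is solvable, every local minimizer has maximum norm 1.*

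*Proof* We begin with a gap estimate. Consider a quadratic polynomial with integer coefficients whose Hessian has rank at most $\mu$ and entries bounded by $\Gamma\ge1$. By Lemma 2, it has a minimizer over the unit box whose entries have a common denominator $|\det G_{I,I}|\le(\mu\Gamma)^\mu$. Hence

$$
\text{if its minimum over the unit box is positive, it is at least }\gamma:=(\mu\Gamma)^{-2\mu}.\tag{5}
$$

(a) Let $x^{g,j}$ be link $j$ of cascade $g$, and write $\sigma_{g,j}$, $\zeta_{g,j}$, $\ell_{g,j}$ for the values of $\sigma$, $\zeta$, $\ell$ on it. Write the $q(r-1)$ equations (4) as $\sigma_{g,j+1}-M\zeta_{g,j}=0$. Denote these and the $e$ further equations by $E_\nu=0$. Define

$$
\Psi:=\sum_{g,j}M^{2(r-j)}S(x^{g,j}),\qquad F:=\Psi+\sum_\nu E_\nu^2 .
$$

Then $F\ge0$ on the unit box, and its zeros there are exactly the solutions of the system. Its Hessian has rank at most $\mu$. So if the system is unsolvable, (5) gives $F\ge\gamma$.

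The rank of this Hessian may be about twice what we can afford. However, for each cascade (omitting the index $g$) we have

$$
\sum_{j=1}^rM^{2(r-j)}(\zeta_j^2-\sigma_j^2)=\zeta_r^2-M^{2r-2}\sigma_1^2-\sum_{j=1}^{r-1}M^{2(r-j-1)}(\sigma_{j+1}-M\zeta_j)(\sigma_{j+1}+M\zeta_j).
$$

With

$$
\Lambda:=4\sum_{g,j}M^{2(r-j)}\ell_{g,j},\qquad \Psi_1:=\Lambda+\sum_g\big(\zeta_{g,r}^2-M^{2r-2}\sigma_{g,1}^2\big),
$$

it follows that

$$
\Psi_1=\Psi+\sum_\nu E_\nu H_\nu\tag{6}
$$

for explicit linear forms $H_\nu$, which are zero for the further equations. Choose an integer $K_1\ge1$ such that $\sum_\nu H_\nu^2\le2\gamma K_1$ on the unit box, and put

$$
f_0:=\Psi_1+(1+K_1)\sum_\nu E_\nu^2=F+\sum_\nu\big(K_1E_\nu^2+E_\nu H_\nu\big)\ge F-\frac1{4K_1}\sum_\nu H_\nu^2.\tag{7}
$$

At a solution of the system, $f_0=0$. If there is no solution, $f_0\ge\gamma/2$ on the box. Finally, $f_0$ is a linear form plus a weighted sum of $2q+q(r-1)+e$ squares of affine functions. Thus $f=f_0$ proves (a).

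(b) We homogenize the construction. Give each link variables $\lambda_0,\dots,\lambda_M\ge0$, and substitute

$$
x_i:=\sum_{l\ge i}\lambda_l\quad(1\le i\le M),\qquad h:=\sum_{l\ge0}\lambda_l .
$$

Let $h_*$ be the form $h$ of one fixed link. We make three changes.

- In (3), replace $1-x_i$ by $h-x_i\ge0$. This gives $S=4h\ell+\zeta^2-\sigma^2$.
- Multiply the constant terms of the $E_\nu$ by $h_*$, and add the equation $h-h_*=0$ for each of the other $qr-1$ links.
- In $\Psi_1$, replace $\Lambda$ by $h_*\Lambda$.

Then (6) remains true, with $H_\nu=-4M^{2(r-j)}\ell_{g,j}$ for the new equation of link $(g,j)$.

Now $F$ is a quadratic form in the vector $\lambda$ of all new variables, and it is nonnegative for $\lambda\ge0$. At a zero $\lambda\ge0$ with $\lambda\ne0$, all forms $h$ have the same positive value, and division by this value gives a solution of the system. Conversely, the entries of an ordered link are nonincreasing, so every solution comes from a zero $\lambda\ge0$ with $h_*=1$.

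Both $F$ and $\Psi_1$ are forms in the $4qr$ quantities $\sigma,\zeta,\ell,h$ and the left-hand sides of the $e$ further equations, so all ranks involved are at most $\mu$. Choose $\gamma$ and $K_1$ for the new $F$ and $H_\nu$ as before, and define $f_0$ by (7). If the system is unsolvable, we apply (5) to $F$ on each facet $\lambda_i=1$ of the unit box. By homogeneity and (7),

$$
f_0(\lambda)\ge\tfrac\gamma2\|\lambda\|_\infty^2\qquad\text{for all }\lambda\ge0 .
$$

Let $G$ be the Hessian of $f_0$, and let $\Gamma'\ge1$ bound its entries. Choose an even integer $K_2>\max\{4n^2/\gamma,\ 2\mu(\mu\Gamma')^\mu\}$, and put

$$
f(\lambda):=K_2f_0(\lambda)-(\mathbf 1^T\lambda)^2,\qquad\lambda\in[0,1]^n,
$$

where $\mathbf 1$ is the all-one vector. Since $4h_*\Lambda=(h_*+\Lambda)^2-(h_*-\Lambda)^2$, this is an instance of (1) with integer data. Its number of rows is

$$
2+2q+q(r-1)+e+(qr-1)+1=q(2r+1)+e+2 .
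$$

If the system is unsolvable, $f$ is positive at every feasible $\lambda\ne0$. Shrinking such a point decreases $f$, so the origin is the only local minimizer.

If the system is solvable, $f$ is negative on a feasible segment issuing from the origin, so the origin is not a local minimizer. Suppose that $\lambda$ is a local minimizer with $0<\|\lambda\|_\infty<1$, and let $I$ be its support. The gradient vanishes on $I$. Therefore $\xi:=K_2\lambda_I/(2\cdot\mathbf 1^T\lambda)$ satisfies

$$
G_{I,I}\xi=\mathbf 1,\qquad\mathbf 1^T\xi=K_2/2 .
$$

A basic solution $\xi'$ of $G_{I,I}\xi'=\mathbf 1$ has at most $\mu$ nonzero entries. By Cramer's rule, each has absolute value at most $(\mu\Gamma')^\mu$. But by symmetry, $\mathbf 1^T\xi'=\xi^TG_{I,I}\xi'=\xi^T\mathbf 1=K_2/2$, contradicting the choice of $K_2$. Hence every local minimizer has maximum norm 1.

In both parts, $\Gamma$ and the maximum of $\sum_\nu H_\nu^2$ are bounded by a polynomial in $\mu UM^r$. So $K_1$ can be chosen with $O(\mu\log(\mu UM^r))$ bits and $K_2$ with $O(\mu^2\log(\mu UM^r))$ bits. □

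## 5 Lower bounds

In this section, algorithms may be randomized with error probability at most $1/3$. By Markov's inequality, the lower bounds also apply to expected running times.

The **strong exponential time hypothesis** (SETH) [9] states that for every $\delta>0$ there is a $w$ such that satisfiability of formulas in conjunctive normal form, with $k$ variables and at most $w$ literals per clause, cannot be decided in time $O(2^{(1-\delta)k})$.

We use the **sparsification lemma** [10] in the following form. For all $w$ and $\delta>0$ there is a $\Delta$ such that every such formula can be written, in time $2^{\delta k}k^{O(1)}$, as a disjunction of at most $2^{\delta k}$ formulas of the same kind in which every variable occurs in at most $\Delta$ clauses. We call these formulas **$(w,\Delta)$-sparse**.

### 5.1 Satisfiability as a cascade system

A cascade will store a group of Boolean variables. At the same time it will multiply one integer signal by numbers that depend on these variables. Modulo different primes, this one signal serves different clauses.

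**Proposition 2** *Fix $w$, $\Delta$, $r$ and $\delta>0$. From a $(w,\Delta)$-sparse formula with $k$ variables, $k$ sufficiently large, one can construct at most $2^{\delta k}$ cascade systems, each in time $2^{o(k)}$, such that the formula is satisfiable if and only if one of them is solvable. The systems have type $(q,r,M,q+2)$ and coefficients of $O(k)$ bits, where*

$$
q=\Theta(\log k),\qquad qr\log M=(1+o(1))\,k .\tag{8}
$$

*Proof* We may assume that no clause is empty or contains a variable twice. There are at most $\Delta k$ clauses.

*Groups.* Color the variables greedily with the colors $1,\dots,d$, where $d:=w\Delta$, so that the variables of each clause have distinct colors. Number the literals of each clause by increasing color. For a constant $\kappa$ to be chosen later, put

$$
t:=\lceil\kappa\log k\rceil,\qquad u:=\lceil k/(rt)\rceil,\qquad M:=4\cdot2^u .
$$

Split each color class into groups of $ru$ variables, filling up the last group with dummy variables. The number $q$ of groups satisfies $k/(ru)\le q\le t+d$, which gives (8). Each group receives a cascade, and each link of the cascade receives $u$ variables of the group.

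*States.* An ordered link is **in state** $s$, where $s\in\{0,\dots,2^u-1\}$, if $4s\le\sigma\le4s+1$. In this case $\zeta=\sigma-4s$. The binary digits of $s$ assign truth values to the variables of the link.

The path of ordered links has vertices at $\sigma=0,1,\dots,M$. Any integer values at these vertices are attained by an affine function with integer coefficients, namely the one whose coefficients are the successive differences of the values. Let $\beta$ be the affine function that equals 0 at the vertices $4s$ and $4s+1$ for $0\le s<2^u$, and 1 at all other vertices. Our first equation is

$$
\sum_{g,j}\beta(x^{g,j})=0 .\tag{9}
$$

For ordered links it holds if and only if every link is in some state.

If the links of a cascade are in the states $s_1,\dots,s_r$, then (4) reads

$$
M\zeta_j=4s_{j+1}+\zeta_{j+1},\qquad j=1,\dots,r-1.\tag{10}
$$

Solving (10) backwards shows that every choice of states and of $\zeta_r\in[0,1]$ is realized by exactly one cascade. It also shows that $M^{r-j}\zeta_j-\zeta_r$ is an integer for each $j$.

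*Primes.* Each clause shares a group with fewer than $w\Delta ru$ other clauses. Take the first $w\Delta ru$ primes above $\Delta k$. Greedily assign one of them, $p(C)$, to each clause $C$, so that clauses sharing a group receive different primes.

Let $P$ be the product of these primes. Let $\pi_C\in\{0,\dots,P-1\}$ be congruent to 1 modulo $p(C)$ and to 0 modulo each of the other primes. Put $R:=\Delta k\,P\,M^r$.

*Signals.* For a group $g$ of color $a$ define

$$
X_g:=R^a\zeta_{g,r}.
$$

For each clause $C$ put $O_{C,0}:=1$. Suppose that the $i$th literal of $C$ belongs to link $j$ of a group $g$ of color $a$. Let $O_{C,i}$ be the affine function of this link that equals $R^aM^{r-j}$ at those vertices $4s+1$ for which $s$ makes the literal false, and 0 at all other vertices. Whenever the link is in a state,

$$
O_{C,i}=\begin{cases}R^aM^{r-j}\zeta_{g,j}&\text{if the literal is false},\\0&\text{if it is true}.\end{cases}\tag{11}
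$$

By the remark after (10), the number in the first case differs from $X_g$ by an integer multiple of $R^a$, and hence of $P$. It lies between 0 and $R^aM^r$.

The remaining $q+1$ equations are

$$
X_g=\sum_{(C,i):\ \text{literal }i\text{ of }C\text{ belongs to }g}\pi_C\,O_{C,i-1}\qquad\text{for every group }g,\tag{12}
$$

$$
\sum_C\pi_C\,O_{C,|C|}=\tau .\tag{13}
$$

We form one system for each multiple $\tau$ of $P$ with $0\le\tau\le R^{d+1}$.

*Correctness.* Fix a truth assignment, that is, a state for each link. We claim that exactly one family of cascades with these states satisfies (12), and that all its $X_g$ and $O_{C,i}$ are integers.

We use induction on the color $a$. For a group $g$ of color $a$, the right-hand side of (12) involves only constants and groups of smaller color. It has at most one term for each clause. It is therefore an already determined integer between 0 and

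$$
\Delta k\cdot P\cdot R^{a-1}M^r=R^a .
$$

So (12) prescribes a value $\zeta_{g,r}\in[0,1]$, and this determines the cascade. The number $X_g$ is an integer, and by (11) so are the $O_{C,i}$ belonging to $g$. This proves the claim.

Let the $i$th literal of $C$ belong to $g$. No other clause meeting $g$ has the prime $p(C)$, so (12) gives $X_g\equiv O_{C,i-1}\pmod{p(C)}$. By (11), $O_{C,i}$ is then congruent to $O_{C,i-1}$ if the literal is false, and is 0 otherwise. Consequently $O_{C,|C|}$ is congruent modulo $p(C)$ to 1 if $C$ is violated, and to 0 if $C$ is satisfied.

Modulo any one of our primes $p$, the left-hand side of (13) thus equals the number of violated clauses $C$ with $p(C)=p$. This number is at most $\Delta k<p$. So the left-hand side of (13) is divisible by $P$ if and only if the assignment satisfies the formula. Since it lies between 0 and $R^{d+1}$, the formula is satisfiable if and only if one of the systems is solvable.

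*Size.* By Chebyshev's estimates, all primes used are at most $k^2$ for large $k$. Hence

$$
\log P\le2w\Delta ru\log k\le2w\Delta k/\kappa+o(k).
$$

Also $\log(\Delta kM^r)=o(k)$. With $\kappa:=4w\Delta(d+1)/\delta$ we obtain $R^{d+1}+1\le2^{\delta k}$ for large $k$. This bounds the number of systems and shows that their coefficients have $O(k)$ bits. Each system has $qrM=2^{o(k)}$ unknowns and can be written down in time $2^{o(k)}$. □

### 5.2 Optimality of the exponents

**Theorem 2** *Assume SETH for randomized algorithms, and let $0<\varepsilon<1$. Consider the instances of (1) with $m\le(\log\log n)^2$ whose data are integers of at most $(\log n)^2$ bits. No algorithm does either of the following for all these instances.*

*(i) Find a local minimizer, or just a point at distance less than $1/2$ from one in the maximum norm, in time $2^{m^{O(1)}}n^{(1-\varepsilon)m/2}L^{O(1)}$.*

*(ii) Find a global minimizer, or just decide whether the minimum is positive, in time $2^{m^{O(1)}}n^{(1-\varepsilon)m}L^{O(1)}$.*

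*Proof* Suppose that such an algorithm exists. Put $r:=\lceil2/\varepsilon\rceil$ and $\delta:=\varepsilon/8$, and let $w$ be arbitrary. Given a formula with $k$ variables and at most $w$ literals per clause, apply the sparsification lemma and then Proposition 2. This gives at most $2^{2\delta k}$ cascade systems, one of which is solvable if and only if the formula is satisfiable.

To each system apply Proposition 1(b) in case (i), and Proposition 1(a) in case (ii). As $e=q+2$, the number of rows is

$$
m=2q(r+1)+4\quad\text{in case (i)},\qquad m=q(r+2)+2\quad\text{in case (ii)}.
$$

In both cases, (8) gives $\log n=(1+o(1))\log M=\Theta(k/\log k)$ and $m=O(\log k)$. The data have $O(k\log^2k)$ bits. For large $k$ the instances therefore lie in the stated class. Moreover, both $L$ and $2^{m^{O(1)}}$ are $2^{o(k)}$.

The output of the algorithm decides whether the system is solvable. In case (ii) this is immediate. In case (i), the point returned has maximum norm greater than $1/2$ if the system is solvable, and less than $1/2$ otherwise. A majority vote over $O(k)$ runs makes the error probability smaller than $2^{-k}$.

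By (8), $\frac m2\log n$ in case (i) and $m\log n$ in case (ii) are both at most $(1+2/r+o(1))k\le(1+\varepsilon+o(1))k$. So each system is decided in time

$$
2^{(1-\varepsilon)(1+\varepsilon)k+o(k)}=2^{(1-\varepsilon^2)k+o(k)} .
$$

This estimate holds for every fixed $\delta>0$, so we may decrease $\delta$ to $\varepsilon^2/8$. The total time is then at most $2^{(1-3\varepsilon^2/4)k+o(k)}$. The saving in the exponent does not depend on $w$, which contradicts SETH. □

The instances in case (i) are homogeneous. The same lower bound therefore holds for deciding whether a given point is a local minimizer, and for deciding whether a symmetric $n\times n$ matrix of rank at most $m$ is copositive.

### 5.3 Fixed rank

The rank in Theorem 2 has to grow because each prime occupies $\Theta(\log k)$ bits. For fixed rank, Proposition 1 still shows that the exponent must grow linearly in $m$.

Here the **exponential time hypothesis** (ETH) suffices. By [10] it is equivalent to the existence of an $\eta>0$ such that satisfiability of formulas with $k$ clauses of at most three literals cannot be decided in time $O(2^{\eta k})$. The splitting into blocks used below is similar to that of Pătraşcu and Williams [14].

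**Theorem 3** *Assume ETH for randomized algorithms. There is an $\alpha>0$ such that, for every fixed $m\ge24$, no algorithm finds a local minimizer of all instances of (1) with at most $m$ rows in time $O(L^{\alpha m})$.*

*Proof* Put $q:=\lfloor(m-4)/3\rfloor\ge m/4$. Split the $k$ clauses into $q$ blocks, each involving at most $u:=3\lceil k/q\rceil$ variables. Give each block its own copies of these variables and one link of length $M=4\cdot2^u$, so that $r=1$.

Impose (9), but with $\beta$ vanishing only at the vertices $4s$ and $4s+1$ of states $s$ that satisfy the block. The truth value of a copy is an affine function of its link. Consistency of the copies thus amounts to the vanishing of at most $3k$ affine functions with values in $\{-1,0,1\}$. Adding these with the weights $1,3,9,\dots$ gives one equivalent equation.

We obtain a system of type $(q,1,M,2)$ that is solvable if and only if the formula is satisfiable. Proposition 1(b) turns it into an instance with $3q+4\le m$ rows and $L\le2^{3k/q}k^{O(1)}$. Then $L^{\alpha m}\le2^{12\alpha k}k^{O(1)}$, so $\alpha=\eta/13$ has the required property. □

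### 5.4 Discussion summary

Over a bounded box, an exact local minimizer of a quadratic function of rank $m$ can be found in expected time $n^{m/2}L^{O(1)}$. Under SETH the constant $1/2$ is optimal, while the optimal constant for global minimization is 1. The factor $1/2$ arises twice in the proof of Theorem 1: random sampling bounds the length of the descent, and the upper bound theorem bounds the cost of certifying a point. Theorem 2 shows that, under SETH, the second cost cannot be avoided.

These are worst-case results for the exact problems, and we make no claim about the practical speed of Algorithm 1. Three questions remain open:

- For fixed $m$ we have proved, under ETH, only that the exponent grows linearly. The sharp constants need $m$ to grow like $\log\log n$.
- We do not know whether the exponent $m/2$ can be reached deterministically.
- The lower bounds do not apply to finding Kuhn–Tucker points or coordinatewise minimizers. For these, Theorem 1 gives only an upper bound.
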